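# The Better Half: A Sharp Threshold for Multiplicative Envy-Freeness among Couples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupré la Tour showed that, when indivisible items are divided among $k$ couples with additive valuations, eliminating envy may require the removal of $\Omega(\sqrt k)$ items. We determine how far this can be improved if each agent asks only for an $\alpha$ fraction of the value of any other bundle after $c$ items are removed from it. For all large $k$, the optimal $c$ is exactly $2$ for every $0<\alpha\le 1/2$. For $1/2<\alpha=1-\varepsilon\le1$, it is
$$\Theta\Bigl(1+(2\alpha-1)\min\bigl\{\sqrt k,\ \varepsilon^{-1}\ln(e+\varepsilon^2k)\bigr\}\Bigr).$$
The lower bounds use binary valuations. We prove the analogous result for groups of any fixed size $s$, where the threshold is $1/s$.

For $n>k$ agents in $k\ge2$ groups of arbitrary sizes, we prove a tight bound of $\Theta(\varepsilon^{-1}\ln(e+\varepsilon^2(n-k)))$, provided that $\varepsilon\ge(n-k)^{-1/2}$ and $\varepsilon$ is at most a constant below $1/2$. The upper bounds are existential. They do not depend on the number of items and do not require $k$ to be a prime power.

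## 1 Introduction

Indivisible items are often given to households or teams whose members share a bundle but disagree about its value. The usual fairness requirement is envy-freeness up to $c$ items (EF$c$): an agent should not prefer another bundle to her own once $c$ items are removed from it. Individuals can always be given an EF1 allocation (Lipton et al., 2004).

For $n$ agents with additive valuations in $k$ groups, Manurangsi and Suksompong (2022) proved that $c=O(\sqrt n)$ suffices. Dupré la Tour (2026) proved that $c=\Omega(\sqrt{n-k})$ is necessary, so couples are already as hard as large groups.

That lower bound rests on an additive discrepancy, which can be a vanishing fraction of the value of a bundle. It leaves open whether couples can be guaranteed 99% of envy-freeness after removing a few items. Call an allocation *$\alpha$-EF$c$* if each agent values her bundle at least $\alpha$ times as much as any other bundle with some $c$ items removed. We ask which pairs $(\alpha,c)$ can be guaranteed.

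One guarantee is immediate. For groups of size $s$, take an EF1 allocation to the individuals and merge the bundles within each group. The result is $\frac1s$-EF$s$.

**Lower bounds.** Our main result is that neither parameter of this guarantee can be improved for all $k$, even by worsening the other by an arbitrary constant factor.

**Theorem 1.** *Let $s,k\ge2$ and $q\ge1$ be integers with $k\ge9(sq)^3s^{sq}\ln k$. There is a binary instance with $k$ groups of size $s$ such that, in every allocation, some agent values her own bundle at most $q-1$ and another bundle at least $sq$.*

*Consequently, for fixed $s$ and large $k$, guaranteeing $\alpha$-EF$c$ requires $c\ge s$ for every $\alpha>0$. For $\alpha>1/s$ it requires*
$$c\ \ge\ \Bigl(1-\frac1{\alpha s}\Bigr)\bigl(\log_sk-O_s(\log\log k)\bigr).$$

Our second lower bound covers all group sizes and describes the growth of $c$ as $\alpha\to1$. Let
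$$D(\varepsilon,t)=\min\bigl\{\sqrt t,\ \varepsilon^{-1}\ln(e+\varepsilon^2t)\bigr\},\qquad D(0,t)=\sqrt t .$$

**Theorem 2.** *Let $n>k\ge2$, fix any partition of $n$ agents into $k$ non-empty groups, and let $1/2<\alpha\le1$. There is a binary instance in which every $\alpha$-EF$c$ allocation has*
$$c=\Omega\bigl((2\alpha-1)^2\,D(1-\alpha,\,n-k)\bigr).$$

The case $\alpha=1$ is the lower bound of Dupré la Tour, up to the constant.

**Proof sketch of the lower bounds.** For Theorem 1, each group splits the items at random among its members, and each member likes her part. Every allocation then has many small bundles and many large ones. In some group with a small bundle, each member finds $sq$ items that she likes inside one large bundle, and the small bundle cannot compensate all of them.

For $\alpha$ near $1$, Theorem 2 combines Dupré la Tour's complementary couples with a large-deviation estimate. For smaller $\alpha$ we also use couples who both dislike certain items. They force a sequence of bundle sizes to decay geometrically whenever $\alpha>1/2$.

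**Upper bounds.** Two results show when these bounds are tight.

**Theorem 3.** *Consider $k\ge2$ groups of size $s\ge2$ with additive valuations. A $\frac1s$-EF$s$ allocation exists. If $1<\alpha s\le7/6$, an $\alpha$-EF$c$ allocation exists with $c=O_s(1+(\alpha s-1)\log k)$.*

The second holds in Dupré la Tour's model with private and consensus agents.

**Theorem 4.** *Let $k\ge2$, $t\ge1$ and $0<\varepsilon<1$. Suppose that group $i$ consists of a private agent $v_i$ and the common agents $u_1,\dots,u_t$, all with additive valuations. Then a $(1-\varepsilon)$-EF$c$ allocation exists with $c=O(\varepsilon^{-1}\ln(e+\varepsilon^2t))$.*

**Proof sketch of the upper bounds.** Independent rounding loses order $\log k$ items, which is too much just above the threshold. For Theorem 3 we share each item in proportion to the $p$-th powers of suitably scaled values, where $1/p=6(\alpha s-1)$. We round while preserving the scaled value of each bundle to its owners. An outsider's additional value is then controlled by $1/p$ times a log-likelihood ratio, so the loss is $O_s(1+(\log k)/p)$.

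For Theorem 4 we place the items on a line so that all short intervals are nearly proportional for the consensus agents. We then apply a necklace theorem with length as the only consensus measure.

Together, these results give the following.

**Corollary 1.** *Given the group sizes, with $k\ge 2$, let $c_\alpha$ be the least $c$ such that every additive instance has an $\alpha$-EF$c$ allocation.*

*(a) Let all groups have size $s\ge2$. If $k$ is large in terms of $s$, then $c_\alpha=s$ for $0<\alpha\le1/s$. For all $k$ and $1/s<\alpha\le1$,*
$$c_\alpha=\Theta_s\bigl(1+(\alpha s-1)\,D(1-\alpha,k)\bigr).$$

*(b) Fix $\delta>0$. For arbitrary group sizes with $n>k$ and $(n-k)^{-1/2}\le\varepsilon\le\frac12-\delta$,*
$$c_{1-\varepsilon}=\Theta_\delta\bigl(\varepsilon^{-1}\ln(e+\varepsilon^2(n-k))\bigr).$$

For $k$ couples, this means:

- A bounded number of removals suffices exactly when $\alpha\le\frac12+O(1/\log k)$.
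- Every fixed $\alpha\in(\frac12,1)$ requires $\Theta(\log k)$ removals.
- The $\Omega(\sqrt k)$ bound persists exactly when $1-\alpha=O(1/\sqrt k)$.

Our results do not determine the dependence on $s$, or the behavior for unequal groups outside the range in (b). We also do not give efficient algorithms above the threshold.

### 1.1 Related work

Kyropoulou et al. (2020) studied almost envy-free allocations for groups. The discrepancy lower bounds of Manurangsi and Suksompong (2022) were improved by Caragiannis et al. (2025), Manurangsi and Meka (2026) and Dupré la Tour (2026). The last paper also gives an $O(\min\{t,\sqrt{t\log k}\})$ bound in the model of Theorem 4 for prime-power $k$. Shekhovtsov et al. (2026) obtain nearly tight bounds for proportionality. None of these bounds involves a multiplicative factor. For individuals, multiplicative relaxations are standard; see Amanatidis et al. (2018).

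Gölz and Yaghoubizade (2025) show that EF1 can fail for three couples. Shrinking the smallest positive value in their example also rules out $\alpha$-EF1 for any given $\alpha>0$. This anticipates the case $s=2$, $q=1$ of Theorem 1.

From Dupré la Tour (2026) we borrow complementary couples, the initial round-robin phase, and the use of necklace splitting with dummy bundles and prime gaps. Replicating items follows Manurangsi and Meka (2026). Our rounding lemma is a relative of the iterated randomized rounding of Bansal (2019). Its proof uses a second-order potential argument of the kind found in Levy et al. (2017) and Bansal et al. (2022).

## 2 Preliminaries

The agents form non-empty groups $G_1,\dots,G_k$, and $M$ is a finite set of items. All valuations are non-negative and additive, and we identify them with vectors in $\mathbb R^M$. A binary agent *likes* the items she values at $1$ and values the others at $0$. A *counting* agent likes every item.

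An allocation is a partition $M=A_1\sqcup\dots\sqcup A_k$. For $0<\alpha\le1$ and an integer $c\ge0$, it is $\alpha$-EF$c$ if for all $i,j$ and $a\in G_i$ there is $R\subseteq A_j$ with $|R|\le c$ and
$$v_a(A_i)\ge\alpha\,v_a(A_j\setminus R).$$
For a binary agent $a\in G_i$, this implies
$$v_a(A_j)\le v_a(A_i)/\alpha+c\qquad\text{for all }j. \tag{1}$$
A single item liked by everyone shows that $c\ge1$ is always necessary.

A fractional allocation consists of vectors $x^1,\dots,x^k\in[0,1]^M$ summing to the all-ones vector $\mathbf 1$. A coordinate is *fractional* if it lies in $(0,1)$.

## 3 Proof of the lower bounds

**Proof of Theorem 1.** Let $b=sq$ and take $m=bk-\lceil k/2\rceil$ items. Independently for each group and each item, choose a uniformly random member of the group. She likes the item, and the other members do not.

Fix an allocation, and let $P$ be the set of groups with fewer than $b$ items. Since $b(k-|P|)\le m$, we have $|P|\ge k/(2b)$. Inside each $A_j$, fix $\lfloor|A_j|/b\rfloor$ disjoint *blocks* of $b$ items. The number of blocks is at least
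$$\frac{m-(b-1)k}{b}=\frac{\lfloor k/2\rfloor}{b}\ge\frac k{3b}.$$

Call a group *demanding* if each of its members likes all items of some block. A given agent likes all of a given block with probability $s^{-b}$, independently across blocks. Thus a group fails to be demanding with probability at most
$$s\exp\Bigl(-\frac k{3bs^b}\Bigr)\le s\,k^{-3b^2}<k^{-2b^2},$$
where we used $s<k$. Different groups are independent, so the probability that $P$ contains no demanding group is less than $k^{-bk}$.

There are at most $k^{bk}$ allocations. Hence, for some choice of valuations, every allocation has a demanding group in $P$. Its members' values for their own bundle sum to at most $sq-1$, so one of them has value at most $q-1$. She likes a whole block, and this block lies in another bundle.

By (1), $c\ge sq-(q-1)/\alpha$. Taking $q=1$ gives $c\ge s$. The largest admissible $q$ satisfies $sq=\log_sk-O_s(\log\log k)$, which gives the last assertion. ∎

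For Theorem 2, put $t=n-k$. The groups contain $\tau=\sum_i\lfloor|G_i|/2\rfloor\ge t/2$ disjoint couples, each within one group. In both constructions below, the items come in $N$ *types* of identical copies.

**Lemma 1.** *Let $t^{-1/2}\le\varepsilon\le1/100$ and $\alpha=1-\varepsilon$. There is a binary instance in which $\alpha$-EF$c$ requires $c=\Omega(\varepsilon^{-1}\ln(e+\varepsilon^2t))$.*

*Proof.* Set
$$w=\lfloor(100\varepsilon)^{-2}\rfloor,\qquad h=\lfloor\log_{22}(\tau/w)\rfloor,\qquad N=hw .$$
Then $\sqrt w\ge1/(200\varepsilon)$. Since $\tau/w\ge5000\,\varepsilon^2t$, we also have $h=\Omega(\ln(e+\varepsilon^2t))$. Each type has $\lfloor k/2\rfloor=\rho k$ copies, where $\rho\in[\frac13,\frac12]$. The average bundle size is $B=\rho N$.

**Claim 1.** *There are $\xi^1,\dots,\xi^\tau\in\{\pm1\}^N$ such that every $z\in\mathbb Z_{\ge0}^N$ with $\|z\|_1\le N$ satisfies $\xi^i\cdot(z-\rho\mathbf 1)\ge h\sqrt w/6$ for some $i$.*

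*Proof of Claim 1.* Choose the signs independently and uniformly, and fix $z$ and $i$. Every coordinate of $z-\rho\mathbf 1$ has absolute value at least $1/3$. Split the inner product into $h$ sums of $w$ terms. Each such sum $Z$ is symmetric, with $\mathbb EZ^2\ge w/9$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z^2\ge\mathbb EZ^2/4]\ge3/16$, so $\Pr[Z\ge\sqrt w/6]\ge3/32$.

Thus $i$ works with probability at least $(3/32)^h$. Since $\tau(3/32)^h\ge w2^h\ge2N$, all $i$ fail with probability at most $e^{-2N}$. There are at most $4^N$ vectors $z$, and $4^Ne^{-2N}<1$. ∎

In couple $i$, the first agent likes the types where $\xi^i=1$, and the second likes the others. Unpaired agents are counting agents.

Consider an $\alpha$-EF$c$ allocation. Each group contains a couple or a counting agent, so (1), summed over the couple if necessary, gives $|A_j|\le|A_{j'}|/\alpha+2c$ for all $j,j'$. Therefore
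$$\alpha B-2c\le|A_j|\le B/\alpha+2c\qquad\text{for all }j.$$

Let $z$ count the types in a smallest bundle, so that $\|z\|_1\le B\le N$, and take $i$ from Claim 1. The first agent of couple $i$ values this bundle at $(\|z\|_1+\xi^i\cdot z)/2$. By averaging, the second values some bundle at least $(B-\rho\,\xi^i\cdot\mathbf 1)/2$. Their values for their own bundle sum to its size. Adding (1) for the two agents gives
$$\frac{(\alpha B-2c)+B}2+\frac{h\sqrt w}{12}\le\frac{B/\alpha+2c}\alpha+2c .$$
As $\varepsilon\le1/100$, it follows that $h\sqrt w/12\le3\varepsilon B+6c$. Finally, $3\varepsilon B\le\frac32\varepsilon hw\le0.015\,h\sqrt w$, so $c\ge h\sqrt w/100$. ∎

**Lemma 2.** *Let $t\ge18$ and $\delta=2\alpha-1\in(0,1]$. There is a binary instance in which $\alpha$-EF$c$ requires $c=\Omega(\delta^2\log t)$.*

*Proof.* Call the $\lfloor k/2\rfloor$ largest groups, and their bundles, *active*, and call the others *passive*. The active groups contain at least $\tau/3\ge t/6$ couples. Let $r=\lceil3/\delta\rceil$. Take $N=\lfloor\log_3(t/6)\rfloor$ types, with $\lceil k/(16r)\rceil$ copies each.

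For each of the $3^N$ ordered pairs $(S,T)$ of disjoint sets of types, choose a different couple in an active group. Its first agent likes $S$ and its second likes $T$. All other agents are counting agents.

Consider an $\alpha$-EF$c$ allocation. Its largest bundle has size $L\ge N/(16r)$. For a set $Z$ of types, write $A\setminus Z$ for the items of $A$ whose type is not in $Z$. Put $Z_0=\emptyset$. For $i=0,\dots,r$, choose an active bundle $X_i$ maximizing $L_i=|X_i\setminus Z_i|$. Let $S_i$ be the set of types occurring in $X_i\setminus Z_i$, and put $Z_{i+1}=Z_i\cup S_i$.

For $i<r$, consider the couple $(S_i,S_{i+1})$. Neither agent likes a type in $Z_i$, so their values for their own bundle sum to at most $L_i$. The first values $X_i$ at $L_i$, and the second values $X_{i+1}$ at $L_{i+1}$. By (1), $L_i+L_{i+1}\le L_i/\alpha+2c$. Hence $L_{i+1}\le(1-\delta)L_i+2c$, and
$$L_r\le e^{-3}L+2c/\delta\le L/16+2c/\delta .$$
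Some agent in an active group likes exactly the types outside $Z_r$. Applying (1) to her gives
$$|A_j\setminus Z_r|\le2L_r+c\le L/8+5c/\delta\qquad\text{for all }j.$$

The set $Z_r$ has at most $rL$ types, and each has a copy in an active bundle. So the passive bundles together contain at most $rL\cdot k/(16r)=kL/16$ items of these types. There are at least $k/2$ passive bundles, so one of them contains at most $L/8$ such items. Its size is at most $L/4+5c/\delta$.

This bundle belongs to a counting agent, so (1) gives $L\le L/2+11c/\delta$. Thus $c\ge\delta L/22=\Omega(\delta^2N)$. ∎

**Proof of Theorem 2.** Since $c\ge1$ is always necessary, we may assume $t\ge10^4$. Let $\varepsilon=1-\alpha$. If $\varepsilon\ge1/100$, then $D(\varepsilon,t)=O(\log t)$ and Lemma 2 applies. If $t^{-1/2}\le\varepsilon<1/100$, Lemma 1 applies. If $\varepsilon<t^{-1/2}$, every $\alpha$-EF$c$ allocation is $(1-t^{-1/2})$-EF$c$, and Lemma 1 gives $c=\Omega(\sqrt t)$. ∎

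## 4 Proof of the upper bounds

### 4.1 Near the threshold

We use the following rounding lemma, proved in the appendix. The vectors $y$ in it need not have bounded entries.

**Lemma 3.** *Let $x$ be a fractional allocation. For each $j\in[k]$, let $\mathcal F_j$ be a set of at most $d$ vectors in $\mathbb R^M$. Suppose that $E\ge1$ tests $(j,y)\in[k]\times\mathbb R^M$ are given. There are an allocation $(A_1,\dots,A_k)$ and vectors $z^1,\dots,z^k\in[0,1]^M$ such that:*

*(a) $z^j$ differs from the indicator of $A_j$ in at most $4d$ coordinates;*

*(b) $f\cdot z^j=f\cdot x^j$ for all $f\in\mathcal F_j$;*

*(c) $y\cdot z^j\le\sum_gx^j_g(e^{y_g}-1)+4\ln E$ for every test $(j,y)$.*

**Lemma 4.** *Consider $k$ groups of size $s\ge2$ with item values in $[0,1]$. Let $0<\gamma\le1$ and $\alpha=(1+\gamma/6)/s$. There is an allocation such that, for all $i,j$ and $a\in G_i$,*
$$v_a(A_i)\ge\alpha\,v_a(A_j)-F,\qquad F=\lceil8(s+1)+5\gamma\ln(2sk^2)\rceil .$$

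*Proof.* We may assume $M\neq\emptyset$. As there are finitely many allocations, a limiting argument lets us assume that all item values are positive. Let $p=1/\gamma$. For non-negative agent weights $\lambda_a$, not all zero, define
$$U_j(g)=\max_{a\in G_j}\lambda_av_a(g),\qquad w_g=\Bigl(\sum_jU_j(g)^p\Bigr)^{-1},\qquad W_a=\sum_gw_g\bigl(\lambda_av_a(g)\bigr)^{p+1}.$$

Each $W_a$ is continuous and homogeneous of degree one in $\lambda$, and it vanishes exactly when $\lambda_a=0$. On the simplex of weights, the closed sets $\{\lambda:W_a=\max_bW_b\}$ therefore satisfy the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma: each face is covered by the sets of its vertices. So they have a common point. After rescaling it, $W_a=1$ and $\lambda_a>0$ for all $a$.

Let $x^j_g=w_gU_j(g)^p$. This is a fractional allocation, and
$$U_j\cdot x^j\le\sum_{a\in G_j}W_a=s,\qquad v_a\cdot x^i\ge W_a/\lambda_a=1/\lambda_a\quad(a\in G_i). \tag{2}$$
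Apply Lemma 3 with $\mathcal F_j=\{U_j\}\cup\{v_a:a\in G_j\}$ and $d=s+1$. For every agent $a$ and group $j$, use the two tests
$$(j,\ v_a/2)\qquad\text{and}\qquad\bigl(j,\ p(v_a-U_j/\lambda_a)\bigr).$$
Fix $a\in G_i$ and $j$. Write $\Lambda=4\ln(2sk^2)$, $V=1/\lambda_a$, $\mu=v_a\cdot x^j$ and $X=v_a\cdot z^j$.

Since $e^{v/2}-1\le2v/3$ on $[0,1]$, the first test gives
$$\mu\ge\tfrac34X-\tfrac32\Lambda. \tag{3}$$
For the second test $y$, put $r_g=\lambda_av_a(g)/U_j(g)$. Then $y_g=p\,v_a(g)(1-1/r_g)\le v_a(g)\ln(r_g^p)$. As $v_a(g)\le1$, the weighted AM–GM inequality gives $e^{y_g}-1\le v_a(g)(r_g^p-1)$. Hence
$$\sum_gx^j_g(e^{y_g}-1)\le\sum_gw_gv_a(g)\bigl(\lambda_av_a(g)\bigr)^p-\mu=V-\mu .$$
By (b) and (2), $y\cdot z^j\ge p(X-sV)$. So (c) yields $X\le sV+\gamma(V-\mu+\Lambda)$. Substituting (3),
$$\bigl(1+\tfrac34\gamma\bigr)X\le(s+\gamma)V+\tfrac52\gamma\Lambda .$$

Now $\alpha(s+\gamma)\le(1+\gamma/6)(1+\gamma/2)\le1+\frac34\gamma$, and therefore $\alpha X\le V+\frac54\gamma\Lambda$. By (a), (b) and (2), $v_a(A_i)\ge V-4d$ and $v_a(A_j)\le X+4d$. The lemma follows. ∎

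**Proof of Theorem 3.** Let all agents pick favorite remaining items in round-robin order. If this runs to the end, each agent values her picks at least as much as any agent's picks without the first one. Merging the picks within each group gives a $\frac1s$-EF$s$ allocation.

For $1<\alpha s\le7/6$, let $\gamma=6(\alpha s-1)$ and stop after $F$ rounds, with $F$ as in Lemma 4. If no items remain, each bundle has at most $sF$ items and we are done. Otherwise, scale each valuation so that its largest value on a remaining item is $1$, unless it vanishes on all of them. Allocate the remaining items by Lemma 4.

Remove the $sF$ picked items from the envied bundle. An agent whose valuation vanishes on the remaining items now has no envy. Any other agent's own picks are worth at least $F$, which covers the error in Lemma 4. So the allocation is $\alpha$-EF$(sF)$. ∎

### 4.2 Private and consensus agents

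For $t$ valuations, define $\psi(\sigma)=\sqrt{\sigma\ln(e+t/\sigma)}$ for $\sigma>0$. The next lemma is also proved in the appendix.

**Lemma 5.** *Let $u_1,\dots,u_t\in[0,1]^M$ satisfy $u_\ell(M)\le k\sigma$, where $\psi(\sigma)\le\sigma$. The items can be placed at distinct points of $(0,1)$ so that, for every $\ell$ and every interval $I\subseteq[0,1]$ of length $|I|\le1/k$, the items in $I$ have $u_\ell$-value $|I|\,u_\ell(M)\pm O(\psi(\sigma))$.*

We need the following case of a theorem of Jojić et al. (2021, Theorem 6.14), in the form used by Dupré la Tour (2026).

**Theorem 5.** *Let $K$ be a prime power and let $\nu_1,\dots,\nu_K$ be absolutely continuous probability measures on $[0,1]$. There is a partition of $[0,1]$ into sets $I_1,\dots,I_K$, each a union of at most two intervals of total length $1/K$, such that $\nu_i(I_i)\ge\nu_i(I_j)$ for all $i,j$.*

**Lemma 6.** *There is an absolute constant $C_1\ge1$ with the following property. Let $v_1,\dots,v_k,u_1,\dots,u_t\in[0,1]^M$ with $t\ge1$, and let $0<\eta\le1$. Put $\Delta=\eta^{-1}\ln(e+\eta^2t)$ and $\mu_\ell=u_\ell(M)/k$. Some allocation satisfies, for all $i,j,\ell$,*
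$$|u_\ell(A_j)-\mu_\ell|\le C_1(\eta\mu_\ell+\Delta),\qquad v_i(A_j)-v_i(A_i)\le C_1\bigl(\eta\max_hv_i(A_h)+\Delta\bigr).$$

*Proof.* Let $\sigma=\Delta/\eta$, so that $\psi(\sigma)\le\Delta\le\sigma$. Divide each $u_\ell$ by $\max\{1,\mu_\ell/\sigma\}$ and apply Lemma 5. On the original scale, every interval $I$ with $|I|\le1/k$ then has $u_\ell$-value
$$|I|\,u_\ell(M)\pm O(\eta\mu_\ell+\Delta). \tag{4}$$

Let $k_0$ be a large constant. If $k\le t+k_0$, include the private valuations among the consensus valuations, which changes $\Delta$ by at most a constant factor. Cutting $[0,1]$ into $k$ equal intervals then proves the lemma.

Now let $k>t+k_0$. By Baker et al. (2001), there is a prime $K$ with $k\le K\le k+k^{0.6}$. Surround the items by pairwise disjoint closed intervals. For $i\le k$, obtain $\nu_i$ by spreading $v_i(g)$ uniformly over the interval of $g$ and normalizing. Use Lebesgue measure if $v_i=0$ or $i>k$.

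Apply Theorem 5, and let $B_j$ be the set of items whose points lie in $I_j$. Each $I_j$ has at most four endpoints, so it cuts at most four of the item intervals. With (4), this gives, for $i\le k$ and $j\le K$,
$$v_i(B_j)\le v_i(B_i)+8,\qquad u_\ell(B_j)=u_\ell(M)/K\pm O(\eta\mu_\ell+\Delta). \tag{5}$$

Assign each item of $Y=B_{k+1}\cup\dots\cup B_K$ independently and uniformly to one of $k$ sets $Y_1,\dots,Y_k$. For any $f$ among the $k+t<2k$ valuations, put
$$V_f=1+\max_{j\le K}f(B_j),\qquad\theta=\frac{\ln k}{10\sqrt{V_f}} .$$
Then $f(Y)/k\le k^{-0.4}V_f$ and $e^\theta\le k^{0.1}$. Using $e^{\pm\theta v}-1\mp\theta v\le\theta^2e^\theta v$ for $v\in[0,1]$, we get
$$\mathbb E\,e^{\pm\theta(f(Y_j)-f(Y)/k)}\le\exp\bigl(\theta^2e^\theta f(Y)/k\bigr)\le\exp\bigl(k^{-0.3}\ln^2k/100\bigr)\le2 .$$
By Markov's inequality, $|f(Y_j)-f(Y)/k|>30\sqrt{V_f}$ has probability at most $4k^{-3}$. There are fewer than $2k^2$ pairs $(f,j)$, so some outcome satisfies
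$$|f(Y_j)-f(Y)/k|\le30\sqrt{V_f}\le30(\eta V_f+\Delta)\qquad\text{for all }f,j. \tag{6}$$

Set $A_j=B_j\cup Y_j$. By (5), $V_{v_i}\le v_i(A_i)+9$, so (5) and (6) give the private inequality. Also $V_{u_\ell}=O(\mu_\ell+\Delta)$. Hence the $k$ values $u_\ell(A_j)$ are within $O(\eta\mu_\ell+\Delta)$ of one another, and so of their average $\mu_\ell$. ∎

**Proof of Theorem 4.** We adapt the reductions of Manurangsi and Suksompong (2022) and Dupré la Tour (2026). Let $\eta=\varepsilon/(2C_1)$ and $T=\lceil C_1\eta^{-1}\ln(e+2\eta^2t)\rceil$.

The private agents first pick favorite items for $T$ rounds. If no items remain, the allocation is EF$T$. Otherwise let $R$ be the remainder, and scale each $v_i$ to have largest item value $1$ on $R$, unless it vanishes there.

Let $S_\ell$ consist of the $\min\{|R|,6Tk\}$ items of $R$ that $u_\ell$ values most. Scale $u_\ell$ to have largest item value $1$ on $R\setminus S_\ell$, unless it vanishes there. Let $u'_\ell$ agree with $u_\ell$ on $R\setminus S_\ell$ and be zero on $S_\ell$. Apply Lemma 6 on $R$ with the $2t$ consensus valuations $\mathbf 1_{S_\ell}$ and $u'_\ell$. Add the resulting parts $R_1,\dots,R_k$ to the picks.

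A private agent has $v_i(R_i)\ge(1-\varepsilon)\max_jv_i(R_j)-T$. Either her picks are worth at least $T$ or $v_i$ vanishes on $R$. So it suffices to remove the $T$ picks from the other bundle.

For a copy of $u_\ell$ in group $i$, remove from bundle $j$ its picks and its items of $S_\ell$. There are at most $9T+T$ of the latter. If $u'_\ell=0$, nothing of value remains. Otherwise $|S_\ell|=6Tk$, and $R_i$ contains at least $3T-T$ items of $S_\ell$, each worth at least $1$. With $\mu=u'_\ell(R)/k$,
$$u_\ell(R_i)\ge2T+u'_\ell(R_i)\ge\bigl(1-\tfrac\varepsilon2\bigr)\mu+T\ge(1-\varepsilon)\Bigl(\bigl(1+\tfrac\varepsilon2\bigr)\mu+T\Bigr)\ge(1-\varepsilon)u'_\ell(R_j).$$
The allocation is therefore $(1-\varepsilon)$-EF$(11T)$. ∎

**Proof of Corollary 1.** Make one agent per group private, and treat the other $n-k$ as consensus agents. Theorem 4 then gives $c_{1-\varepsilon}=O(\varepsilon^{-1}\ln(e+\varepsilon^2(n-k)))$. For $\varepsilon\ge(n-k)^{-1/2}$ this is $O(D(\varepsilon,n-k))$, so Theorem 2 proves (b).

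In (a), the case $\alpha\le1/s$ follows from Theorems 1 and 3. Let $\alpha=1-\varepsilon>1/s$. We have $D(\varepsilon,n-k)=\Theta_s(D(\varepsilon,k))$, and $D(\varepsilon,k)=\Theta(\log k)$ when $\varepsilon\ge1/100$.

For the lower bound, use $c_\alpha\ge1$ together with Theorem 1 if $\varepsilon\ge1/100$, and Theorem 2 otherwise. For the upper bound, use Theorem 3 if $\alpha s\le7/6$, in which case $\varepsilon\ge5/12$. If $\alpha s>7/6$, use the better of Theorem 4 and the $O(\sqrt n)$ bound of Manurangsi and Suksompong (2022). ∎

## A Missing proofs for the upper bounds

For a finite index set $I$, $y\in\mathbb R^I$ and $z\in[0,1]^I$, let $L_y(z)=\sum_i\ln(1+z_i(e^{y_i}-1))$. Concavity of the logarithm gives
$$y\cdot z\le L_y(z)\le\sum_iz_i(e^{y_i}-1). \tag{7}$$
Given a finite family of vectors $y$, weights $\omega_y>0$ and $\kappa\ge0$, define
$$\Psi_y=\omega_ye^{L_y/4},\qquad\phi(r)=r+\kappa\max\{r-1,0\}^3,\qquad\Phi=\sum_y\phi(\Psi_y).$$

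**Lemma 7.** *Let $x\in[0,1]^I$ and let $W$ be a linear subspace of $\mathbb R^I$. Among the minimizers of $\Phi$ on $(x+W)\cap[0,1]^I$, let $z$ have the fewest fractional coordinates, say $N$. The vectors of $W$ supported on these coordinates form a space of dimension at most $N/4+|\{y:\Psi_y(z)>1\}|$.*

*Proof.* Let $a_y=\nabla L_y(z)$. The Hessian of $L_y$ at $z$ is diagonal, with entries $-a_{y,i}^2$. Let $Q$ consist of the vectors in the stated space that are orthogonal to $a_y$ whenever $\Psi_y(z)>1$. It suffices to prove $\dim Q\le N/4$.

Put $\beta_y=\phi'(\Psi_y(z))\Psi_y(z)>0$ and $H_i=\sum_y\beta_ya_{y,i}^2$. Along $h\in Q$ we can move in both directions, so the second derivative of $\Phi$ is non-negative. The terms involving $\phi''$ vanish by the choice of $Q$. This leaves
$$4\sum_iH_ih_i^2\le\sum_y\beta_y(a_y\cdot h)^2 . \tag{8}$$

Suppose that $\sum_iH_ih_i^2=0$ for some non-zero $h\in Q$. Then every $y$ vanishes on the support of $h$, so $\Phi$ is constant along $h$. Moving along $h$ gives a minimizer with fewer fractional coordinates, a contradiction. Thus $\sum_iH_ih_ih'_i$ is an inner product on $Q$.

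Let $(h^r)$ be an orthonormal basis for it. Bessel's inequality gives $\sum_r(a_y\cdot h^r)^2\le\sum_ia_{y,i}^2/H_i$, where $i$ ranges over the fractional coordinates with $H_i>0$. Summing (8) over the basis now gives $4\dim Q\le N$. ∎

**Proof of Lemma 3.** Take $I=[k]\times M$, and view a test $(j,y)$ as a vector supported on $\{j\}\times M$. Take $\kappa=0$, and choose the weights so that $\Psi_y(x)=1/E$. Start with $z=x$ and $J=[k]$, and repeat the following step.

Consider the fractional allocations that agree with $z$ on its integral coordinates and satisfy (b) for all $j\in J$. Replace $z$ by a minimizer of $\Phi$ on this set, chosen as in Lemma 7. Since $\Phi$ never increases, every $\Psi_y(z)\le1$.

Let $z$ have $N$ fractional coordinates. Each split item accounts for at least two of them, so they are subject to at most $N/2+d|J|$ equations. Lemma 7 gives $N/2-d|J|\le N/4$, that is, $N\le4d|J|$.

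If $J=\emptyset$, then $z$ is integral and defines the allocation. Otherwise some $j\in J$ has at most $4d$ fractional coordinates. Record its current vector as $z^j$, remove $j$ from $J$, and continue.

Integral coordinates never change, which proves (a), and (b) holds when $z^j$ is recorded. At that time $\Psi_y(z)\le1$, so $L_y(z)\le L_y(x)+4\ln E$. With (7), this proves (c). ∎

The function $\psi$ is increasing, and for $r\ge1$,
$$\psi(r\sigma)\le\sqrt r\,\psi(\sigma),\qquad\psi(\sigma/r)\le\sqrt{(1+\ln r)/r}\;\psi(\sigma). \tag{9}$$
We use Spencer's theorem in its rounding form (Spencer, 1985; Lovász et al., 1986; see also Lovett and Meka, 2012). Given $t$ vectors in $[0,1]^N$, any $z\in[0,1]^N$ can be rounded to a point of $\{0,1\}^N$ while changing its inner product with each vector by $O(\psi(N))$.

The next lemma replaces the number of items by a bound on their total value. Bounds of this form are familiar for set systems (see Matoušek, 1999), and we include a proof for completeness.

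**Lemma 8.** *There is an absolute constant $C\ge1$ such that, if $u_1,\dots,u_t\in[0,1]^M$ and $u_\ell(M)\le\sigma$ for all $\ell$, then some $X\subseteq M$ has $|u_\ell(X)-u_\ell(M)/2|\le C\psi(\sigma)$ for all $\ell$.*

*Proof.* Let $\Lambda=\ln(e+t/\sigma)$. If $\Lambda>\sigma$, then $\psi(\sigma)>\sigma$ and any $X$ works. Otherwise put $\theta=\sqrt{\Lambda/\sigma}\le1$ and $x=\frac12\mathbf 1$.

Apply Lemma 7 with $W=\mathbb R^M$, the $2t$ vectors $y=\pm\theta u_\ell$, $\kappa=2\sigma$, and weights such that $\Psi_y(x)=e^{-\Lambda}$. The minimizer satisfies $\Phi(z)\le\Phi(x)\le2\sigma$. So all $\Psi_y(z)\le2$, and at most $2\sigma$ of them exceed $1$. It follows that $N\le N/4+2\sigma$, so $N\le3\sigma$.

By (7) and the inequality $e^r-1\le r+r^2$ for $|r|\le1$,
$$y\cdot z\le L_y(x)+4(\Lambda+\ln2)\le y\cdot x+\theta^2\sigma+8\Lambda .$$
Thus $|u_\ell\cdot(z-x)|\le9\Lambda/\theta=9\psi(\sigma)$. Round the $N$ fractional coordinates by Spencer's theorem, at a further cost of $O(\psi(3\sigma))=O(\psi(\sigma))$. ∎

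**Proof of Lemma 5.** We use recursive halving, a standard device in Steinitz-type rearrangement problems. Let $\sigma_r=2^{-r}k\sigma$, and let $R\ge0$ be least with $7C\psi(\sigma_R)>\sigma_R$. It exists because $\psi(\sigma_r)\ge\sqrt{\sigma_r}$.

Assign $M$ to $[0,1]$. For $r<R$, use Lemma 8 to split the items of each dyadic interval of length $2^{-r}$ between its two halves. Call the intervals of level $R$ *leaves*, and place the items of each leaf at distinct interior points of it.

We claim that every dyadic interval of level $r\le R$ has $u_\ell$-value $2^{-r}u_\ell(M)\pm7C\psi(\sigma_r)$. This is clear for $r=0$. If it holds for $r<R$, all values at level $r$ are at most $2\sigma_r=4\sigma_{r+1}$. By (9), the error at the next level is then at most
$$\tfrac72C\psi(2\sigma_{r+1})+C\psi(4\sigma_{r+1})\le\bigl(\tfrac72\sqrt2+2\bigr)C\psi(\sigma_{r+1})\le7C\psi(\sigma_{r+1}).$$

The value of a leaf and its target $2^{-R}u_\ell(M)$ are both at most $14C\psi(\sigma_R)$. Moreover, $\psi(\sigma_R)\le7C\psi(\sigma)$. This is clear if $\sigma_R\le\sigma$. Otherwise, (9) and $\psi(\sigma)\le\sigma$ give $\sigma_R<7C\sqrt{\sigma_R\sigma}$, so $\sqrt{\sigma_R/\sigma}<7C$, and we apply (9) again.

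Up to dyadic endpoints, which carry no items, an interval of length at most $1/k$ is a disjoint union of parts of at most two leaves and at most two dyadic intervals from each level $r\le R$ with $\sigma_r\le\sigma$. Its error is therefore at most
$$O(\psi(\sigma))+14C\sum_{i\ge0}\psi(2^{-i}\sigma)=O(\psi(\sigma)),$$
by the second inequality in (9). ∎
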